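\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Margin Bounds on Generalization Errors with Markov Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we prove a margin bound for an arbitrary class of classifiers trained on one trajectory of a Markov chain. Its leading term is the ordinary Rademacher complexity of the sample, multiplied by at most $C(1-\lambda)^{-1/2}$, where $1-\lambda$ is the spectral gap. The mixing time $\tau$ enters through an additive remainder, which is of order $\tau\log^2 n/n$ for deep networks with bounded weights. For the usual margin error, the remainder is never larger than $C\sqrt\tau$ times the i.i.d.\ bound. Hence the i.i.d.\ margin bound of Koltchinskii and Panchenko holds for every uniformly ergodic chain at the price of a factor $C\sqrt\tau$, with no logarithm. Both factors are optimal. In particular, the bound stated by Truong (2022), which has no such factor, does not hold. We also give fast rates and an extension to high-order chains and AR models.
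\end{abstract}

\section{Introduction}
Margin bounds explain how a classifier from a very large class can generalize. They compare its error probability with the fraction of training examples that it classifies with low confidence \cite{Bar98,SFBL98}. Koltchinskii and Panchenko \cite{KP02} gave them a general form. For i.i.d.\ data and margin $\delta$, the difference is at most a constant times $R_n(\calF)/\delta$ plus a confidence term, where $R_n(\calF)$ is the Rademacher complexity of the class.

For dependent data, the usual method cuts the sample into nearly independent blocks \cite{Yu94,MR08}. For a Markov chain with mixing time $\tau$, these blocks have length of order $\tau\log n$, and the sample size is divided by this length. The recent margin bound of Habib and Shihab \cite{HS26} for voting classifiers pays a factor $\sqrt{\tau\log n}$ for this reason. They obtain a rate governed by the spectral gap when the vote is fixed in advance. Bertail and Portier \cite{BP19} use a different complexity, with one sign per regeneration block. Dagan et al.\ \cite{DDDJ19} use the Gaussian complexity of the sample under a bound on log-influences, a condition that fast mixing does not imply. Chen, Liang and Wang \cite{CLW26} obtain sharp rates for VC classes under Dobrushin's condition. The mixing time has been moved into an additive term by Ziemann et al.\ \cite{ZTPM24} for the square loss on weakly sub-Gaussian classes, and by Maurer \cite{Mau23} for essentially low-dimensional data.

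The closest work is that of Truong \cite{Tru22}, who states the bound of \cite{KP02} for Markov datasets and general classes. There, the Rademacher complexity of the trajectory keeps its i.i.d.\ coefficient, and the chain affects only terms that do not depend on the class. We show that this statement fails for a simple reversible chain, and we find the correct dependence on the chain. Our proof does not symmetrize the chain. It shows that approximations of the class on the observed sample yield one nonrandom finite approximation, with no logarithmic loss. The spectral gap then controls the finite class, and the mixing time controls the approximation error.

\section{Preliminaries}
\subsection{Mathematical Backgrounds}
Let $\{X_i\}_{i\ge1}$ be a Markov chain on a Polish space $\calS$, with kernel $Q$, stationary distribution $\pi$ and an arbitrary initial distribution $\nu$. We do not assume reversibility. We assume that
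\[
\tau:=\min\Big\{t\ge1:\sup_x d_{\rm TV}(Q^t(x,\cdot),\pi)\le1/4\Big\}
\]
is finite. Let $E_\pi$ be the averaging operator and $\lambda:=\|Q-E_\pi\|_{L_2(\pi)\to L_2(\pi)}$. Let $\kappa_m$ be the smallest nonnegative constant such that, for the stationary chain and all bounded $g$,
\begin{equation}\label{eq:kappa}
\Var\Big(\sum_{i=1}^m g(X_i)\Big)\le\kappa_m\,m\Var_\pi(g).
\end{equation}
Put $\kappa:=\kappa_\tau$. The correlation at lag $k$ is at most $\lambda^k\le1$, so
\[
\kappa\le\min\Big\{\tau,\ \frac{1+\lambda}{1-\lambda}\Big\}.
\]
The difference between $\kappa$ and $\tau$ can be large. For the lazy walk on a bounded-degree expander, $\kappa$ is bounded while $\tau$ is of order $\log|\calS|$.

Throughout, $C$ is a universal constant whose value may change from line to line.

\subsection{Problem settings}
Write $P:=\pi$ and $P_n:=n^{-1}\sum_{i\le n}\delta_{X_i}$. Let $\calF$ be a uniformly bounded class of measurable real functions on $\calS$. We take $\calF$ countable to avoid questions of measurability. With independent Rademacher signs $\eps_i$, let
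\[
\hat R_n(\calF):=\E_\eps\sup_{f\in\calF}\Big|\frac1n\sum_{i=1}^n\eps_if(X_i)\Big|,\qquad R_n(\calF):=\E\hat R_n(\calF).
\]
The Gaussian complexity $G_n(\calF)$ is defined with standard normal variables in place of the signs. Since $R_n\le CG_n$, our upper bounds also hold with $G_n$.

A \emph{margin loss} is a non-increasing function $\varphi:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and has a finite Lipschitz constant $L(\varphi)$. These are the losses of \cite{KP02,Tru22}, truncated at $1$. For $\eta>0$, put $\rho_\eta(a):=1-\varphi(|a|/\eta)$. We define the \emph{distortion complexity}
\begin{equation}\label{eq:D}
\hat D_n(\eta):=\inf_{\calP}\Big\{\frac{\tau\log|\calP|}{n}+\sup_{f\sim f'}P_n\rho_\eta(f-f')\Big\},\qquad D_n(\eta):=\E\hat D_n(\eta).
\end{equation}
Here $\calP$ ranges over finite partitions of $\calF$, and $f\sim f'$ means that $f$ and $f'$ lie in the same cell. This quantity decreases with $\eta$ and increases with $\calF$. Only partitions with at most $e^{n/\tau}$ cells matter. A diagonal argument therefore shows that $\hat D_n$ is the supremum of its values on finite subclasses, so it is measurable.

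In classification, each label $Y_i\in\{-1,1\}$ is drawn from a fixed kernel given $X_i$. Then $\{(X_i,Y_i)\}$ is a Markov chain with the same $\tau$ and $\lambda$. We apply the results to this chain and to the functions $\tilde f(x,y):=yf(x)$.

\subsection{Contributions}
Our aim is to bound the error $P\{f\le0\}$ uniformly over $\calF$, with the correct dependence on the chain. The contributions are as follows.
\begin{itemize}
\item We prove a margin bound for general classes with leading coefficient $C\sqrt\kappa$ and remainder $C\hat D_n$, together with a fast-rate version (Theorem \ref{thm:main}). Given $\kappa$ and $\tau$, both bounds are functions of the sample. Neither depends on $\nu$.
\item We deduce the bound $C\sqrt\tau\,(R_n(\calF)/\delta+\sqrt{u/n})$ at confidence $1-e^{-u}$, with no logarithm of $n$ or $1/\delta$ (Theorem \ref{thm:logfree}).
\item We show that both $\sqrt\kappa$ and $\sqrt\tau$ are optimal, the second even when $\lambda=1/2$ (Theorem \ref{thm:lower}).
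\item For deep networks and voting classifiers, we show that the mixing time affects only a term of order $\log^2n/n$ (Theorem \ref{thm:deep}). We also treat AR models, whose mixing time can be infinite (Section \ref{sec:ext}).
\end{itemize}

\section{Main Results}
\subsection{Probabilistic Bounds for General Function Classes}
The key lemma replaces the sample-dependent partitions in \eqref{eq:D} by a single nonrandom net. This net is accurate under both $P$ and $P_n$.

\begin{lemma}\label{lem:key}
Let $\calF$ be finite, let $\varphi$ be a margin loss and let $\eta>0$. There are a nonrandom number $A\ge1$ and a nonrandom map $f\mapsto f^\circ$ from $\calF$ to $\calF$, taking at most $e^{2A}$ values, such that
\begin{equation}\label{eq:key1}
\max_fP\rho_{9\eta}(f-f^\circ)\le C\frac{\tau A}{n}.
\end{equation}
Moreover, for every $u\ge1$, with probability at least $1-e^{-u}$,
\begin{align}
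\max_fP_n\rho_{9\eta}(f-f^\circ)&\le C\frac{\tau(A+u)}{n},\label{eq:key2}\\
\frac{\tau A}{n}&\le C\Big(\hat D_n(\eta)+\frac{\tau u}{n}\Big).\label{eq:key3}
\end{align}
\end{lemma}

The proof is in Appendix \ref{app:key}. The difficulty lies in \eqref{eq:key2}. The chain can remember its past for about $\tau\log n$ steps, and the maximizing $f$ may concentrate on these long stretches. However, each long stretch has initial pieces that occur exponentially more often than it does. A class that can exploit long stretches must therefore have large entropy on a typical sample. Lemma \ref{lem:cut} makes this precise.

Lemma \ref{lem:key} leads to our main theorem, which is proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\varphi$ be a margin loss and $u\ge1$. For $\delta\in(0,1]$, put
\[
u_\delta:=u+\log\log_2(2/\delta),\qquad \hat B_n(\delta):=\hat D_n(\delta/36)+\frac{\tau u_\delta}{n}.
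\]
With probability at least $1-e^{-u}$, for all $f\in\calF$ and $\delta\in(0,1]$,
\begin{equation}\label{eq:main}
P\{f\le0\}\le P_n\varphi\Big(\frac f\delta\Big)+C\sqrt\kappa\Big(\frac{L(\varphi)}{\delta}\hat R_n(\calF)+\sqrt{\frac{u_\delta}{n}}\Big)+C\hat B_n(\delta)
\end{equation}
and
\begin{equation}\label{eq:fast}
P\{f\le0\}\le P_n\varphi\Big(\frac f\delta\Big)+C\sqrt{\frac\kappa\tau\,\hat B_n(\delta)\,P_n\varphi\Big(\frac f\delta\Big)}+C\hat B_n(\delta).
\end{equation}
The same statement holds with $R_n,D_n$ in place of $\hat R_n,\hat D_n$. For a single $\delta\in(0,\infty)$ fixed in advance, both versions hold with $u$ in place of $u_\delta$.
\end{theorem}

To obtain the usual margin error, let $\varphi_0$ equal $1$ on $(-\infty,1/2]$, equal $0$ on $[1,\infty)$, and be linear in between. Then $P_n\varphi_0(f/\delta)\le P_n\{f\le\delta\}$. Let $N_\infty(\epsilon)$ be the least number of $\ell_\infty$-balls of radius $\epsilon$ that cover $\{(f(X_i))_{i\le n}:f\in\calF\}$.

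\begin{lemma}\label{lem:D}
For $\varphi=\varphi_0$ and every sample,
\[
\hat D_n(\eta)\le\min\Big\{\frac{C\sqrt\tau}{\eta}\hat R_n(\calF),\ \frac{\tau\log N_\infty(\eta/4)}{n}\Big\}.
\]
\end{lemma}

The second estimate makes the remainder small for the usual classes. The first needs no information beyond the Rademacher complexity, and it gives the next result. Both proofs are in Appendix \ref{app:logfree}.

\begin{theorem}\label{thm:logfree}
For $u\ge1$, with probability at least $1-e^{-u}$, for all $f\in\calF$ and all $\delta>0$,
\begin{equation}\label{eq:logfree}
P\{f\le0\}\le P_n\{f\le\delta\}+C\sqrt\tau\Big(\frac{R_n(\calF)}{\delta}+\sqrt{\frac un}\Big).
\end{equation}
\end{theorem}

\begin{remark}
Any margin loss can be written as $\varphi(x)=\bbP(\xi\ge x)$ with $\xi\in(0,\infty]$. Apply \eqref{eq:logfree} at the margin $\delta\xi$ and average over $\xi$. This gives \eqref{eq:logfree} with empirical term $P_n\varphi(f/\delta)$ and with $R_n$ multiplied by $\E\xi^{-1}=\int_0^\infty(1-\varphi(x))x^{-2}dx$. The integral is finite whenever $\varphi'$ is Lipschitz. It diverges if $\varphi$ has a corner at $0$. For such losses Theorem \ref{thm:main} still applies, but we do not claim the analogue of \eqref{eq:logfree}.
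\end{remark}

\subsection{Optimality of the Bounds}
For a class of $\{-1,1\}$-valued functions, put
\[
\Delta_n:=\sup_f\big(P\{f\le0\}-P_n\{f\le0\}\big).
\]
For such a class, $P_n\{f\le\delta\}=P_n\{f\le0\}$ whenever $0<\delta<1$. The following theorem is proved in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:lower}
Each of the following is realized by a stationary reversible chain on a finite space and a class of $\{-1,1\}$-valued functions.
\begin{enumerate}
\item[(a)] Let $\lambda\in[0,1)$, $0\le c\le0.39\sqrt{(1+\lambda)/(1-\lambda)}$ and $c'\ge0$ be given. The chain has this value of $\lambda$, and $\tau\le\lceil(\log4)/(1-\lambda)\rceil$. For all large $n$,
\[
\bbP\big(\Delta_n>cR_n(\calF)+c'/\sqrt n\big)\ge0.9.
\]
\item[(b)] Let $T,k$ be given positive integers and $n=kT$. Then $\lambda=1/2$, $\tau\le T+4$, $R_n(\calF)\le C/\sqrt T$ and $\bbP(\Delta_n\ge1/2)\ge0.9$.
\end{enumerate}
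\end{theorem}

In (a) the class is finite and does not depend on $n$, so $\hat D_n=O(1/n)$. Thus the factor $\sqrt\kappa$ in \eqref{eq:main} is necessary. In (b) we have $\kappa\le3$. Taking $T$ large and then $k$ large shows that $\hat D_n$ cannot be deleted from \eqref{eq:main}. It also shows that the coefficient of $R_n$ in \eqref{eq:logfree} cannot be $o(\sqrt\tau)$, even for a constant spectral gap.

\begin{remark}
Take a stationary start, $\varphi(x)=\min\{1,(1-x)_+\}$ and $\delta=t=1$ in \cite[Theorem 2]{Tru22}. That theorem then asserts that
\[
\Delta_n\le8R_n(\calF)+\sqrt{\frac{\tau_{\min}}n}+\sqrt{\frac{2}{n(1-\lambda)}}
\]
with probability at least $0.55$, where $\tau_{\min}\le49\tau/9$. This contradicts (a) with $\lambda=0.996$, since $0.39\sqrt{499}>8$. The error is in Appendix A of \cite{Tru22}, which claims that inserting independent signs into $\sum_i(f(X_i)-f(X_i'))$, for an independent copy $X'$ of any process $X$, preserves the expected supremum. For a random sequence that is constant in time, the two sides have orders $n$ and $\sqrt n$.
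\end{remark}

\subsection{Bounding the generalization error in deep neural networks}
We use the networks of \cite{KP02,Tru22}. Let $\calH_0$ be a countable class of $[-1,1]$-valued base functions. Suppose that, for some $V\ge1$,
\begin{equation}\label{eq:base}
\E\sup_{h\in\calH_0}\Big|\sum_{i=1}^k\eps_ih(x_i)\Big|\le\sqrt{Vk}\qquad\text{for all }k\text{ and }x_1,\dots,x_k.
\end{equation}
For a finite class one can take $V=2\log(2|\calH_0|)$. For a binary class of VC dimension $d\ge1$ one can take $V=Cd$.

Let $\sigma_j:\R\to[-1,1]$ be $L_j$-Lipschitz with $\sigma_j(0)=0$. Define
\[
\calH_j:=\calH_{j-1}\cup\Big\{\sigma_j\Big(\sum_{i=1}^mw_ih_i\Big):m\ge1,\ h_i\in\calH_{j-1},\ \|w\|_1\le b_j\Big\},\qquad\Lambda:=\prod_{j=1}^l(2L_jb_j+1).
\]
The weights are taken rational, to keep the classes countable.

\begin{theorem}\label{thm:deep}
Let $u\ge1$ and $W_\delta:=\Lambda^2V/\delta^2+u$. With probability at least $1-e^{-u}$, for all $f\in\calH_l$ and $\delta\in(0,1]$,
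\begin{equation}\label{eq:deep}
P\{\tilde f\le0\}\le P_n\{\tilde f\le\delta\}+C\sqrt{\frac{\kappa W_\delta}{n}}+C\min\Big\{\frac{\tau W_\delta\log^2(2n)}{n},\sqrt{\frac{\tau W_\delta}{n}}\Big\}.
\end{equation}
On the same event, $P_n\{\tilde f\le\delta\}=0$ implies $P\{\tilde f\le0\}\le C\tau W_\delta\log^2(2n)/n$.
\end{theorem}

\begin{proof}
We may assume $\tau W_\delta\le n$, since otherwise the claims are trivial. In particular $\delta\ge n^{-1/2}$.

By the contraction principle \cite[Theorem 4.12]{LT91}, layer $j$ multiplies the left side of \eqref{eq:base} by at most $2L_jb_j+1$. So the class $\calF:=\{\tilde f:f\in\calH_l\}$ satisfies \eqref{eq:base} with $\Lambda^2V$ in place of $V$. In particular $\hat R_n(\calF)\le\Lambda\sqrt{V/n}$.

If $\calF$ shatters $k$ points with margin $\epsilon$, then $\epsilon k\le\Lambda\sqrt{Vk}$. Its fat-shattering dimension therefore satisfies ${\rm fat}(\epsilon)\le\Lambda^2V/\epsilon^2$. By \cite[Theorem 12.8]{AB99}, a $[-1,1]$-valued class satisfies
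\[
\log N_\infty(\epsilon)\le C\big(1+{\rm fat}(\epsilon/4)\big)\log^2(2n/\epsilon),\qquad0<\epsilon\le1.
\]
Since $u_\delta\le W_\delta$, Lemma \ref{lem:D} bounds $\hat B_n(\delta)$ by $C$ times the minimum in \eqref{eq:deep}. Now apply \eqref{eq:main} and \eqref{eq:fast} with $\varphi_0$.
\end{proof}

The same proof applies to convex combinations of base classifiers, with $\Lambda=1$. For a finite base class, the blocking bound of \cite{HS26} is of order $\sqrt{\tau(u+\log n)W_\delta/n}$. The bound \eqref{eq:deep} always removes the factor $u+\log n$. It also replaces $\tau$ by $\kappa$ once $n\ge\tau^2W_\delta\log^4(2n)/\kappa$.

\section{Extension to High-Order Markov Chains}\label{sec:ext}
The windows $(X_i,\dots,X_{i+p-1})$ of a chain of order $p$ form a first-order chain. Our results apply to it whenever its mixing time is finite. This excludes typical AR models, whose state space is unbounded, but a change of block length covers them.

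For a stationary sequence with marginal law $P$, define $\kappa_m$ by \eqref{eq:kappa}. Let $\beta(m)$ be the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i>m}$ and the product of their laws.

\begin{theorem}\label{thm:beta}
For every stationary sequence on $\calS$ and every $m\ge1$, the empirical form of Theorem \ref{thm:main} and Theorem \ref{thm:deep} hold with $(\tau,\kappa)$ replaced by $(m,\kappa_m)$, including in \eqref{eq:D}. The failure probability is at most $e^{-u}+(n/m)\beta(m)$.
\end{theorem}

\begin{proof}
The case $n<2m$ is trivial. Otherwise, consider the first $2\lfloor n/2m\rfloor$ blocks of length $m$. By Berbee's coupling \cite{Ber79}, we can replace them by blocks with the same law such that the odd blocks are independent, the even blocks are independent, and each block is changed with probability at most $\beta(m)$.

The new sample has property (B) of Appendix \ref{app:key} with block length $m$. The proofs use only this property and \eqref{eq:kappa}, so the bounds hold for the new sample. It equals the original sample with probability at least $1-(n/m)\beta(m)$.
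\end{proof}

For a stable Gaussian AR model, both $\beta(m)$ and the maximal correlations decay geometrically \cite{Mok88,KR60}. Hence $\sup_m\kappa_m<\infty$, and we can take $m$ of order $u+\log n$. The excess over the margin error in \eqref{eq:deep} is then
\[
O\Big(\sqrt{\frac{W_\delta}{n}}+\frac{W_\delta(u+\log n)\log^2(2n)}{n}\Big),
\]
with a constant depending on the model. The leading term has the i.i.d.\ order.

\section{Conclusions}
We proved a margin bound for Markov datasets in which the spectral gap controls the Rademacher term and the mixing time controls an additive remainder. For the usual margin error, the total loss against i.i.d.\ data is at most $C\sqrt\tau$, and this is attained. We have not optimized the universal constants, which are large, and the bounds require upper estimates of $\kappa$ and $\tau$. Obtaining constants small enough for numerical use is a natural next problem.

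\appendix
\section{Proof of Lemma \ref{lem:key}}\label{app:key}
If $n<2\tau$, take $A=1$ and a constant map. We therefore assume that $N:=\lfloor n/2\tau\rfloor\ge1$, so that $N\ge n/4\tau$. Here and below, a failure probability $Ce^{-u}$ is reduced to $e^{-u}$ by replacing $u$ with $u+\log C$. Since $u\ge1$, this changes only the constants.

\subsection{Blocks and known results}
Call a stationary Markov chain $Z=(Z_1,\dots,Z_N)$ on a Polish space $\calZ$ \emph{regular} if its kernel $K$ and its marginal law $\mu$ satisfy $d_{\rm TV}(K(z,\cdot),\mu)\le1/4$ for all $z$. Such a kernel contracts total variation distances and oscillations by a factor $1/2$. Our sample has the following property.

\begin{itemize}
\item[(B)] There is a sequence $X_1^*,\dots,X^*_{2N\tau}$ whose odd blocks $Z$ and even blocks $Z'$, of length $\tau$, are regular chains with the same law. Their marginal $\mu$ is the law of a stationary block. For each $u\ge1$, we can couple $X^*$ with $X$ so that, with probability at least $1-e^{-u}$, we have $X_i\ne X_i^*$ for at most $3u\tau$ indices $i\le2N\tau$.
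\end{itemize}

Indeed, let $X^*$ be the stationary chain. An odd block starts $\tau+1$ steps after the previous one ends, which gives regularity. For $k=\lceil2u\rceil\le3u$ we have $d_{\rm TV}(\nu Q^{k\tau},\pi)\le2^{-k}\le e^{-u}$. Couple the two chains maximally at time $k\tau+1$, and run them together afterwards if they agree.

For $g:\calS\to[0,1]$, let $\bar g$ be the average of $g$ over a block. On the coupling event in (B), every such $g$ satisfies
\begin{align}
\sum_{i\le N}\bar g(Z_i)&\le\frac n\tau P_ng+3u,\label{eq:tr1}\\
\Big|P_ng-\frac1{2N}\sum_{i\le N}\big(\bar g(Z_i)+\bar g(Z_i')\big)\Big|&\le C\frac{\tau u}{n}.\label{eq:tr2}
\end{align}

We recall three known results.

\begin{itemize}
\item[(F1)] \emph{Bernstein's inequality} \cite[Theorem 3.4 and Proposition 3.4 of the journal version]{Pau15}. For a regular chain and $|g|\le1$, with probability at least $1-2e^{-u}$,
\[
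\Big|\sum_{i\le N}\big(g(Z_i)-\mu g\big)\Big|\le C\Big(\sqrt{N\Var_\mu(g)\,u}+u\Big).
\]

\item[(F2)] \emph{Samson's transport inequalities} \cite[Theorem 1]{Sam00}. Let $\mathsf P$ be the law of a regular chain, and let $\mathsf P'$ have relative entropy less than $u$ with respect to $\mathsf P$. There is a coupling with $U\sim\mathsf P'$, $V\sim\mathsf P$ and
\[
\sum_{i\le N}\E\big[\bbP(U_i\ne V_i\mid U)^2\big]\le C_0u.
\]
There is also such a coupling with $U\sim\mathsf P$ and $V\sim\mathsf P'$. The constant $C_0$ is universal, because the entries of Samson's triangular dependence matrix are at most $2^{-(j-i)/2}$.

\item[(F3)] \emph{Soft local times} \cite[Proposition 4.1]{PT15}. Let $\omega$ be a finite measure on a standard Borel space, and let $g$ be a probability density with respect to $\omega$. Let $\Xi$ be a Poisson process with intensity $\omega(dy)\,dv$, $v>0$. Let $\xi$ be the smallest number for which the graph of $\xi g$ contains a point $(y,v)$ of $\Xi$. This point is almost surely unique, $y\sim g\omega$, and $\xi\sim{\rm Exp}(1)$. The other points, lowered by $\xi g$, form a copy of $\Xi$. This copy, $y$ and $\xi$ are independent.
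\end{itemize}

A \emph{cost} is a measurable function $\Phi$ of finite multisets in $\calZ$ such that
\[
0\le\Phi(\bz)\le|\bz|,\qquad\Phi(\bz)\le\Phi(\bz+\bz')\le\Phi(\bz)+\Phi(\bz').
\]
The next lemma is a version of Talagrand's control by several points \cite{Tal95}.

\begin{lemma}\label{lem:conc}
For a regular chain, a cost $\Phi$ and $u>0$, each of the events
\[
\{\Phi(Z)>2\E\Phi(Z)+C_0u\},\qquad\{\E\Phi(Z)>2\Phi(Z)+C_0u\}
\]
has probability at most $e^{-u}$.
\end{lemma}

\begin{proof}
Suppose that one event has larger probability, and let $\mathsf P'$ be the law of $Z$ conditioned on it. Its relative entropy is less than $u$. Use the first coupling in (F2) for the first event and the second coupling for the second event. Given $U$, draw a conditionally independent copy $V'$ of $V$. Then
\[
\Phi(U)\le\Phi(V)+\Phi(V')+\#\{i:U_i\ne V_i,\ U_i\ne V_i'\}.
\]
The last term has mean $\sum_i\E[\bbP(U_i\ne V_i\mid U)^2]$. So $\E\Phi(U)\le2\E\Phi(V)+C_0u$, which contradicts the definition of the event.
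\end{proof}

\subsection{Comparison with independent strings}
A \emph{string} is a finite sequence $y=(y_1,\dots,y_\ell)$ in $\calZ$, of length $|y|=\ell\ge1$. Write $g[y]:=\sum_jg(y_j)$ and $\gamma_\ell:=\frac14(\frac34)^{\ell-1}$. We use measures on strings of the form
\begin{equation}\label{eq:omega}
\omega(dy)=\gamma_\ell\,\mu_0(dy_1)K'(y_1,dy_2)\cdots K'(y_{\ell-1},dy_\ell),
\end{equation}
where $\mu_0$ has mass at most $1$ and $K'$ is a Markov kernel. Let $\Pi_t$ be a Poisson process with intensity $t\omega$. By $\Phi(\Pi_t)$ we mean the cost of the multiset of all its letters.

The next proof combines a state-dependent form of Nummelin's splitting \cite{Num78} with soft local times. The latter were used to compare Markov and i.i.d.\ occupation fields in \cite{BGP16}.

\begin{lemma}\label{lem:poisson}
For every regular chain there is a measure $\omega$ of the form \eqref{eq:omega} such that, for all $g\ge0$ and all costs $\Phi$,
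\[
\int g[y]\,\omega(dy)\le8\mu g,\qquad\E\Phi(Z)\le\E\Phi(\Pi_{8N})+C,\qquad\E\Phi(\Pi_{N/16})\le\E\Phi(Z)+C.
\]
\end{lemma}

\begin{proof}
\emph{Splitting.} Let $p(z,\cdot)\in[0,1]$ be a jointly measurable density of $K(z,\cdot)\wedge\mu$ with respect to $\mu$. Its integral is at least $3/4$. By Markov's inequality, the set
\[
G:=\Big\{z':\int p(z,z')\mu(dz)\ge\frac12\Big\}
\]
satisfies $\mu(G^c)\le1/2$. Hence $c(z):=\int_Gp(z,\cdot)\,d\mu\in[1/4,1]$. Put $a(z,z'):=p(z,z')\bone_G(z')/c(z)$. Each $a(z,\cdot)$ is a probability density bounded by $4$, and
\begin{equation}\label{eq:split}
K(z,dz')=\tfrac14a(z,z')\mu(dz')+\tfrac34K'(z,dz'),\qquad\int a(z,z')\mu(dz)\ge\tfrac12\bone_G(z'),
\end{equation}
where the first identity defines a Markov kernel $K'$. Define $\omega$ with this kernel and $\mu_0:=\bone_G\mu$.

Stationarity and \eqref{eq:split} give $\mu\ge\frac18\mu_0+\frac34\mu K'$. By iteration,
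\[
8\mu g\ge\sum_{j\ge0}(3/4)^j\mu_0(K')^jg=\int g[y]\,\omega(dy).
\]
This is the first claim.

Generate the infinite chain from \eqref{eq:split} with independent coins $I_i\sim{\rm Bernoulli}(1/4)$, using the first component for $Z_{i+1}$ when $I_i=1$. Cut the chain after each $i$ with $I_i=1$. This gives strings $y^0,y^1,\dots$, whose last letters we denote by $z_0,z_1,\dots$. Given the earlier strings, $y^j$ has density $y\mapsto a(z_{j-1},y_1)$ with respect to $\omega$, for $j\ge1$.

By repeated use of (F3), we can construct $y^1,y^2,\dots$ from one Poisson process $\Xi$ independent of $y^0$. In this construction $y^1,\dots,y^j$ are exactly the strings of the points on or below the graph of
\[
\Theta_j(y):=\sum_{i=1}^j\xi_i\,a(z_{i-1},y_1).
\]
The $\xi_i$ are i.i.d.\ ${\rm Exp}(1)$ and independent of the sequence $(y^j)$. We realize $\Pi_t$ as the strings of the points of height at most $t$.

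\emph{Second claim.} The strings $y^0,\dots,y^N$ contain $Z_1,\dots,Z_N$. By Chebyshev's inequality, $\Theta_N\le4\sum_{i\le N}\xi_i\le8N$ outside an event of probability at most $1/N$. When this holds, $\Phi(Z)\le|y^0|+\Phi(\Pi_{8N})$. Otherwise we use $\Phi(Z)\le N$. Since $\E|y^0|=4$, the claim follows.

\emph{Third claim.} Let $J:=I_1+\dots+I_N$. Equivalently, $J$ is the first $j$ with $|y^0|+\dots+|y^j|>N$. The strings $y^0,\dots,y^J$ consist of $Z_1,\dots,Z_N$ and, on average, $4$ further letters. It remains to bound the expected number of letters in the points of $\Pi_{N/16}$ that lie above $\Theta_J$.

Fix $y$ with $y_1\in G$. Then $\Theta_J(y)$ has the law of $\sum_{i\le N}U_i$, where $U_i:=\xi_i'I_ia(Z_i,y_1)$ and the $\xi_i'$ are new independent ${\rm Exp}(1)$ variables. We have $1/8\le\E U_i\le1$ and $\E U_i^2\le8$. For $j>i$, the function $\E[U_j\mid Z_{i+1}=\cdot\,]$ has oscillation at most $2^{-(j-i-1)}$. By the Markov property, $|{\rm Cov}(U_i,U_j)|\le2^{-(j-i-1)}$. So the sum has mean at least $N/8$ and variance at most $12N$, and
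\begin{equation}\label{eq:slt}
\bbP\big(\Theta_J(y)<N/16\big)\le C/N.
\end{equation}

Add a point $(y,v)$ to $\Xi$, and suppose that it is not selected during the first $J$ steps of the resulting construction. Removing it then changes neither these steps nor $J$. Hence $\Theta_J(y)<v$ in the construction from $\Xi$. By the Mecke formula \cite[Theorem 4.1]{LP17} and \eqref{eq:slt}, the expected number of letters in question is at most
\[
\int|y|\int_0^{N/16}\bbP\big(\Theta_J(y)<v\big)\,dv\,\omega(dy)\le C.\qedhere
\]
\end{proof}

The next lemma truncates the contribution of each string at an \emph{independent} geometric level. Its interpolation step is a Poisson analogue of McDiarmid's comparison of percolation models \cite{McD81}.

\begin{lemma}\label{lem:cut}
Let $\calG$ be a finite family of functions $\calZ\to[0,1]$, and let $\omega$ have the form \eqref{eq:omega}. Attach independent marks $s_y$ with law $(\gamma_s)_{s\ge1}$ to the points of $\Pi_{4t}$. Then
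\[
\E\max_{g\in\calG}\sum_{y\in\Pi_t}g[y]\le2\,\E\max_{g\in\calG}\sum_{y\in\Pi_{4t}}\big(g[y]\wedge s_y\big).
\]
\end{lemma}

\begin{proof}
To a string $y$ of length $\ell$, associate the set of marked initial pieces
\[
O(y):=\big\{\big((y_1,\dots,y_j),\ \ell-j+1\big):1\le j\le\ell\big\}.
\]
For a marked string $o=(y',s)$, put $h_g(o):=g[y']\wedge s$.

If $g[y]>0$, consider the piece with mark $s=\lceil g[y]/2\rceil\le\ell$. It omits $s-1\le g[y]/2$ letters, and $g\le1$. Therefore
\begin{equation}\label{eq:half}
g[y]\le2\max_{o\in O(y)}h_g(o).
\end{equation}
Also $\gamma_{j+s-1}=4\gamma_j\gamma_s$. Integrating out the omitted letters gives, for every $h\ge0$,
\begin{equation}\label{eq:intensity}
\int\sum_{o\in O(y)}h(o)\,\omega(dy)=4\int h\,d(\omega\otimes\gamma).
\end{equation}

For $\theta\in[0,1]$, let $\Pi'_\theta$ be a Poisson process with intensity $4\theta t\,\omega\otimes\gamma$, independent of $\Pi_{(1-\theta)t}$. Define
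\[
S_g:=\sum_{y\in\Pi_{(1-\theta)t}}\max_{o\in O(y)}h_g(o)+\sum_{o\in\Pi_\theta'}h_g(o),\qquad M(\theta):=\E\max_gS_g.
\]
Adding a point $o$ to the second process increases the maximum by
\[
\nabla_o:=\max_g\big(S_g+h_g(o)\big)-\max_gS_g\ge0.
\]
Adding a string $y$ to the first process increases it by $\max_{o\in O(y)}\nabla_o$.

Given the numbers of points, the mean of $\max_gS_g$ grows at most linearly in these numbers. We may therefore differentiate the Poisson series for $M$ term by term. With \eqref{eq:intensity}, this gives
\[
M'(\theta)=t\,\E\int\Big(\sum_{o\in O(y)}\nabla_o-\max_{o\in O(y)}\nabla_o\Big)\omega(dy)\ge0.
\]
So $M(0)\le M(1)$, and \eqref{eq:half} completes the proof.
\end{proof}

\subsection{Construction of the net}
For $f,f'\in\calF$ and $k\in\{1,3,9\}$, let $d_k^{f,f'}:\calS^\tau\to[0,1]$ be the block average of $\rho_{k\eta}(f-f')$. It is symmetric in $f,f'$, vanishes when $f=f'$, and decreases with $k$. Since $|a+b+c|/3\le\max\{|a|,|b|,|c|\}$,
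\begin{equation}\label{eq:tri}
d_{3k}^{f_1,f_4}\le d_k^{f_1,f_2}+d_k^{f_2,f_3}+d_k^{f_3,f_4},\qquad k=1,3.
\end{equation}
Define
\[
\Psi(\bz):=\min_\calP\Big\{\log|\calP|+\max_{f\sim f'}\sum_{z\in\bz}d_1^{f,f'}(z)\Big\}.
\]
This is a cost. Monotonicity is clear, the trivial partition gives $\Psi(\bz)\le|\bz|$, and common refinements give subadditivity. Put
\[
A:=1+\E\Psi(Z),\qquad r:=\frac{(7C_0+4)A}{N},\qquad\calD:=\big\{(f,f'):\mu d_1^{f,f'}\le r\big\}.
\]

\emph{Step 1: the size of the net.} Choose a maximal subset of $\calF$ in which no two distinct elements form a pair in $\calD$. Suppose that it has more than $e^{2A}$ elements, and select $\lfloor e^{2A}\rfloor+1\le e^{3A}$ of them.

For each selected pair, apply Lemma \ref{lem:conc} with $u=7A$ to the cost $\sum_zd_1^{f,f'}(z)$. With probability at least $1-e^{6A-7A}>1/2$, every selected pair satisfies
\[
\sum_id_1^{f,f'}(Z_i)>\frac{Nr-7C_0A}{2}=2A.
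\]
By Markov's inequality, $\Psi(Z)\le2A$ with probability at least $1/2$. On the intersection of these events, an optimal partition has at most $e^{2A}$ cells and separates all the selected functions. This is impossible.

Hence the maximal subset has at most $e^{2A}$ elements. For each $f$, choose $f^\circ$ in it with $(f,f^\circ)\in\calD$. Then $P\rho_{9\eta}(f-f^\circ)=\mu d_9^{f,f^\circ}\le r$, which is \eqref{eq:key1}.

\emph{Step 2: close pairs remain close on the sample.} Consider the cost
\[
\Phi(\bz):=\max_{(f,f')\in\calD}\sum_{z\in\bz}d_9^{f,f'}(z).
\]
We claim that $\E\Phi(Z)\le CA$. After Lemma \ref{lem:cut}, the argument is a ghost-sample comparison of the classical kind; compare \cite{GZ84}.

Give each point of $\Pi_{64N}$ two independent marks: $s_y$ with law $\gamma$, and $\sigma_y$ uniform on $\{1,-2\}$. The points with $\sigma_y=1$ and those with $\sigma_y=-2$ form independent marked copies $\Pi^+$ and $\Pi^-$ of $\Pi_{32N}$. By Lemmas \ref{lem:poisson} and \ref{lem:cut},
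\[
\E\Phi(Z)\le C+2\,\E\max_\calD\sum_{y\in\Pi^+}\big(d_9^{f,f'}[y]\wedge s_y\big).
\]
For every pair in $\calD$, Lemma \ref{lem:poisson} gives $\E\sum_{y\in\Pi^-}d_1^{f,f'}[y]\le256Nr\le CA$. Jensen's inequality therefore yields $\E\Phi(Z)\le CA+2\E H$, where
\[
H:=\max_\calD\Big[\sum_{y\in\Pi^+}\big(d_9^{f,f'}[y]\wedge s_y\big)-2\sum_{y\in\Pi^-}\big(d_1^{f,f'}[y]\wedge s_y\big)\Big].
\]

Condition on the unmarked process $\Pi_{64N}$. Take an optimal partition $\calP$ for it, and write $\Psi(\Pi_{64N})=\log|\calP|+\Delta$. Choose one representative in each cell, and let $f_*$ be the representative of $f$. With $e_{f,f'}:=d_1^{f,f_*}+d_1^{f',f_*'}$, inequality \eqref{eq:tri} gives
\[
d_9^{f,f'}\le d_3^{f_*,f_*'}+e_{f,f'},\qquad d_3^{f_*,f_*'}\le d_1^{f,f'}+e_{f,f'}.
\]
Since $\sum_{y\in\Pi_{64N}}e_{f,f'}[y]\le2\Delta$, we get
\begin{equation}\label{eq:H}
H\le4\Delta+\max_{f_*,f_*'}\sum_{y\in\Pi_{64N}}\sigma_y\big(d_3^{f_*,f_*'}[y]\wedge s_y\big).
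\end{equation}

For $x\ge0$, put $v:=x\wedge1$, so that $v\le x\wedge s\le sv$ for all $s\ge1$. We use $\E\sigma=-1/2$ and $e^z\le1+z+z^2e^{|z|}$. For a small enough universal $c>0$,
\[
\E e^{c\sigma(x\wedge s)}\le1-\frac{cv}{2}+4c^2v^2\,\E\big[s^2e^{2cs}\big]\le1.
\]
The maximum in \eqref{eq:H} is over $|\calP|^2$ sums of independent terms. Its conditional mean is therefore at most $(2/c)\log|\calP|$, and so $\E H\le C\,\E\Psi(\Pi_{64N})$.

Finally, $\Pi_{64N}$ is a superposition of $1024$ copies of $\Pi_{N/16}$. Subadditivity and Lemma \ref{lem:poisson} give $\E\Psi(\Pi_{64N})\le CA$. This proves the claim.

\emph{Step 3: return to the sample.} By Lemma \ref{lem:conc} and Step 2, with probability at least $1-4e^{-u}$, the coupling event in (B) holds together with
\[
\Phi(Z)+\Phi(Z')\le C(A+u),\qquad A-1\le2\Psi(Z)+C_0u.
\]
The first inequality and \eqref{eq:tr2} give \eqref{eq:key2}. By \eqref{eq:tr1}, $\Psi(Z)\le(n/\tau)\hat D_n(\eta)+3u$, so the second inequality gives \eqref{eq:key3}. \qed

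\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We apply Bernstein's inequality to blocks and then use mixed-tail chaining, as Ziemann et al.\ \cite{ZTPM24} do for the square loss. Here the chaining is needed only on the net from Lemma \ref{lem:key}.

By \eqref{eq:kappa}, $\Var_\mu(\bar g)\le\kappa\Var_\pi(g)/\tau$. Combining this with (F1) and \eqref{eq:tr2}, we find that for $|g|\le1$ and $u\ge1$, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:bern}
|P_ng-Pg|\le C\sqrt{\frac{\kappa u\,Pg^2}{n}}+C\frac{\tau u}{n}.
\end{equation}
This is trivial when $n<2\tau$.

For bounded $\calT\subset\R^n$, let $b(\calT):=\E\sup_{t\in\calT}\sum_i\eps_it_i$. Let $w(\calT)$ be the same quantity with standard normal variables in place of signs. For a finite class $\calG$, let $w_P(\calG)$ be the expected maximum of the centered Gaussian process with covariance $P(gg')$. We recall two more results.

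\begin{itemize}
\item[(F4)] \emph{Mixed-tail chaining} (\cite[Theorem 3.5]{Dir15}, combined with the majorizing measure theorem \cite{Tal21}). Let $\calG$ be a finite class of $[0,1]$-valued functions. Suppose that a process $(S_g)_{g\in\calG}$ satisfies
\[
\bbP\big(|S_g-S_{g'}|>\alpha_2\sqrt u\,\|g-g'\|_{L_2(P)}+\alpha_1u\big)\le e^{-u}\qquad(u\ge1).
\]
Then for $u\ge1$, with probability at least $1-e^{-u}$,
\[
\max_{g,g'}|S_g-S_{g'}|\le C\alpha_2\big(w_P(\calG)+\sqrt u\big)+C\alpha_1\big(\log|\calG|+u\big).
\]
\item[(F5)] \emph{The Bednorz--Lata{\l}a theorem} \cite{BL14}. Every bounded $\calT\subset\R^n$ is contained in a sum $\calT'+\calT''$ with $\sup_{t'\in\calT'}\|t'\|_1\le Cb(\calT)$ and $w(\calT'')\le Cb(\calT)$.
\end{itemize}

For finite $\calT\subset[0,1]^n$, we need the following case of an inequality of Talagrand \cite{Tal21}:
\begin{equation}\label{eq:gb}
w(\calT)\le C\big(b(\calT)+\log|\calT|\big).
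\end{equation}
To derive it, fix a decomposition $t=t'+t''$ from (F5) for each $t\in\calT$. Clip the coordinates of $t''$ to $[0,1]$, and redefine $t':=t-t''$. This does not increase $\|t'\|_1$, nor, by the Sudakov--Fernique inequality, $w(\calT'')$. Now $\|t'\|_2^2\le\|t'\|_1\le Cb(\calT)$. The vectors $t'$ therefore have Gaussian width at most $C\sqrt{b(\calT)\log|\calT|}$, and \eqref{eq:gb} follows.

\emph{Step 1: reduction to the net.} Fix $\delta>0$, and suppose first that $\calF$ is finite. Apply Lemma \ref{lem:key} with $\eta=\delta/18$, and put
\[
g_f:=\varphi(2f^\circ/\delta),\qquad\calG:=\{g_f:f\in\calF\},\qquad\theta:=\frac{\tau(A+u)}{n}.
\]
Let $\rho_f:=\rho_{9\eta}(f-f^\circ)=1-\varphi(2|f-f^\circ|/\delta)$. Pointwise,
\[
\bone\{f\le0\}\le g_f+\rho_f,\qquad g_f\le\varphi(f/\delta)+\rho_f.
\]
The first inequality holds because $f\le0$ implies $f^\circ\le|f-f^\circ|$. The second holds because $f\le2\max\{f^\circ,|f-f^\circ|\}$. On the event of Lemma \ref{lem:key}, we conclude that for all $f$,
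\begin{equation}\label{eq:red}
P\{f\le0\}\le Pg_f+C\theta,\qquad P_ng_f\le P_n\varphi(f/\delta)+C\theta.
\end{equation}

\emph{Step 2: chaining.} Apply (F4) to $S_g=P_ng-Pg$, and apply \eqref{eq:bern} to one fixed element of $\calG$. Since $\log|\calG|\le2A$, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:chain}
\max_{g\in\calG}|P_ng-Pg|\le C\sqrt{\frac\kappa n}\big(w_P(\calG)+\sqrt u\big)+C\theta.
\end{equation}

Next, apply \eqref{eq:bern} at level $u+4A$ to every function $h=(g-g')^2$ with $g,g'\in\calG$. Since $Ph^2\le Ph$ and $\kappa\le\tau$, we get $Ph\le P_nh+C\sqrt{\theta Ph}+C\theta$. Hence, with probability at least $1-e^{-u}$,
\[
P(g-g')^2\le2P_n(g-g')^2+C\theta\qquad\text{for all }g,g'\in\calG.
\]
Fix a sample in this event, and let $\calT:=\{(g(X_i))_{i\le n}:g\in\calG\}$. With independent standard normal $\zeta_i$ and $\zeta_g$, the process
\[
\sqrt{2/n}\sum_i\zeta_ig(X_i)+\sqrt{C\theta}\,\zeta_g
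\]
has increments at least as large as those of the process defining $w_P(\calG)$. By the Sudakov--Fernique inequality and \eqref{eq:gb},
\[
w_P(\calG)\le Cn^{-1/2}\big(b(\calT)+A\big)+C\sqrt{\theta A}.
\]
The contraction principle gives $b(\calT)\le2L(\varphi)n\hat R_n(\calF)/\delta$. Using $\kappa\le\tau$ and $\tau\ge1$, we obtain
\begin{equation}\label{eq:width}
\sqrt{\frac\kappa n}\,w_P(\calG)\le C\sqrt\kappa\,\frac{L(\varphi)}{\delta}\hat R_n(\calF)+C\theta.
\end{equation}
Now \eqref{eq:red}, \eqref{eq:chain}, \eqref{eq:width} and \eqref{eq:key3} prove \eqref{eq:main} for this $\delta$, with $u$ in place of $u_\delta$ and with the smaller remainder $\hat D_n(\delta/18)+\tau u/n$.

\emph{Step 3: the fast rate.} Apply \eqref{eq:bern} at level $u+2A$ to every $g\in\calG$. With probability at least $1-e^{-u}$, all of them satisfy
\[
Pg\le P_ng+C\sqrt{(\kappa/\tau)\,\theta\,Pg}+C\theta.
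\]
This implies $Pg\le2P_ng+C\theta$, so we may replace $Pg$ by $P_ng$ under the square root. With \eqref{eq:red} and \eqref{eq:key3}, this proves \eqref{eq:fast} for this $\delta$, in the same form as in Step 2.

\emph{Step 4: expected complexities.} The left sides of \eqref{eq:key3} and \eqref{eq:width} are nonrandom. For $u=1$, each inequality holds with probability greater than $1/2$. Each left side is thus at most twice the expectation of its right side. Using these bounds in Steps 2 and 3 gives the versions with $R_n$ and $D_n$.

\emph{Step 5: countable classes and all margins.} For countable $\calF$, take finite classes increasing to $\calF$. Their complexities are at most those of $\calF$. The events on which one of their elements violates the bound for $\calF$ are increasing, and each has probability at most $e^{-u}$. So the result for fixed $\delta$ holds for $\calF$.

As in \cite{KP02}, apply this result at $\delta_k=2^{-k}$ with $u_k=u+2\log(k+1)$, for all $k\ge1$. The total failure probability is at most $e^{-u}$. For $\delta\in(\delta_k,2\delta_k]$ we have
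\[
\varphi(f/\delta_k)\le\varphi(f/\delta),\qquad\delta_k^{-1}\le2\delta^{-1},\qquad\hat D_n(\delta_k/18)\le\hat D_n(\delta/36),\qquad u_k\le3u_\delta.
\]
This gives the theorem for all $\delta\in(0,1]$. \qed

\section{Proofs of Lemma \ref{lem:D} and Theorem \ref{thm:logfree}}\label{app:logfree}
\begin{proof}[Proof of Lemma \ref{lem:D}]
For $\varphi_0$ we have $\rho_\eta(a)\le\bone\{|a|>\eta/2\}$. A cover by $\ell_\infty$-balls of radius $\eta/4$ thus gives a partition for which the second term of \eqref{eq:D} vanishes. This proves the second estimate.

For the first, put $b:=n\hat R_n(\calF)$. If $b=0$, all functions vanish on the sample and there is nothing to prove. Otherwise, use (F5) to write $(f(X_i))_{i\le n}=t_f'+t_f''$. By Sudakov's inequality, for any $s>0$ we can partition $\calF$ into at most $\exp(Cb^2/s^2)$ cells, in each of which the vectors $t_f''$ have Euclidean diameter at most $s$. For $f\sim f'$,
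\[
\#\big\{i:|f(X_i)-f'(X_i)|>\eta/2\big\}\le\frac{4\|t_f'-t_{f'}'\|_1}{\eta}+\frac{16\|t_f''-t_{f'}''\|_2^2}{\eta^2}.
\]
Therefore
\[
n\hat D_n(\eta)\le C\Big(\frac{\tau b^2}{s^2}+\frac b\eta+\frac{s^2}{\eta^2}\Big).
\]
Take $s^2=\sqrt\tau\,b\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:logfree}]
Use Theorem \ref{thm:main} for a fixed margin, with $\varphi_0$ and the expected complexities. By Lemma \ref{lem:D} and $\kappa\le\tau$, it gives \eqref{eq:logfree} for that margin with an extra term $C\tau u/n$. If $\tau u\le n$, this term is at most $C\sqrt{\tau u/n}$. Otherwise \eqref{eq:logfree} is trivial. So the extra term can be dropped.

Let $R>R_n(\calF)$. Apply this bound at $\delta_k=2^{-k}\sqrt nR$ with confidence parameter $u+k+1$, for all $k\ge0$. With probability at least $1-e^{-u}$, for all $f$ and $k$,
\[
P\{f\le0\}\le P_n\{f\le\delta_k\}+C\sqrt{\tau/n}\,\big(2^k+\sqrt u\big).
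\]
Given $\delta>0$, take the smallest $k$ with $\delta_k\le\delta$. Then $2^k\le1+2\sqrt nR/\delta$, which gives \eqref{eq:logfree} with $R$ in place of $R_n(\calF)$. Finally, let $R\downarrow R_n(\calF)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\emph{Part (a).} We use the standard sticky chain, which also appears in the lower bounds of \cite{HS26}. Let $\pi$ be uniform on $\calS=\{1,\dots,d\}$, let $Q=\lambda I+(1-\lambda)E_\pi$, and let $\calF=\{-1,1\}^\calS$. The distance to stationarity after $t$ steps is at most $\lambda^t$, which gives the bound on $\tau$.

If $n_x$ is the number of visits to $x$, then
\[
\hat R_n(\calF)\le\frac1n\sum_x\sqrt{n_x}\le\sqrt{\frac dn},\qquad\Delta_n=\frac12\sum_x\Big|\frac{n_x}{n}-\frac1d\Big|.
\]
Covariances at lag $k$ equal $\lambda^k$ times those at lag $0$. By the central limit theorem for finite chains, as $n\to\infty$,
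\[
\sqrt{\frac nd}\,\Delta_n\ \Longrightarrow\ M_d:=\sqrt{\frac{1+\lambda}{1-\lambda}}\cdot\frac1{2d}\sum_{x=1}^d|\zeta_x-\bar\zeta|,
\]
where the $\zeta_x$ are independent standard normal variables and $\bar\zeta$ is their average. As $d\to\infty$, the last factor tends in probability to $\frac12\E|\zeta_1|>0.398$. Fix $d$ with $\bbP(M_d>c+c'/\sqrt d)>0.95$. Then (a) holds for all large $n$.

\emph{Part (b).} Let $d=2^{T+2}$ and $\calS=\{1,\dots,q\}^d$, where $q\ge\max\{4k,\,dn^2\sqrt T\}$. At each step, each coordinate is independently redrawn uniformly with probability $1/2$. The chain is reversible for the uniform law, and its eigenvalues are $2^{-j}$ for $0\le j\le d$. So $\lambda=1/2$. The distance to stationarity after $t$ steps is at most $d2^{-t}$, so $\tau\le T+4$.

Let $\calF$ consist of the functions that equal $1$ on a union of at most $k$ sets $\{x:x_j=a\}$ and equal $-1$ elsewhere. Every $f\in\calF$ has $P\{f\le0\}\ge1-k/q\ge3/4$.

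Divide the sample into $k$ windows of length $T$. In a given window, some coordinate is never redrawn with probability at least
\[
1-\big(1-2^{-(T-1)}\big)^d\ge1-e^{-8}.
\]
By Markov's inequality, this happens in at least $3k/4$ windows with probability at least $1-4e^{-8}>0.9$. Each such window lies in one set $\{x:x_j=a\}$. So some $f\in\calF$ has $P_n\{f\le0\}\le1/4$, and $\Delta_n\ge1/2$.

With probability at least $1-dn^2/q$, no coordinate draws the same symbol twice. On this event, the times spent in any set $\{x:x_j=a\}$ form an interval. Every $f\in\calF$ is then positive on a union of at most $k$ time intervals. Such unions have VC dimension at most $2k$, so $\hat R_n(\calF)\le C\sqrt{k/n}$ on this event. Since $\hat R_n(\calF)\le1$ always,
\[
R_n(\calF)\le C\sqrt{\frac kn}+\frac{dn^2}{q}\le\frac{C}{\sqrt T}.
\]
This completes the proof. \qed

\end{document}
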